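\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\OP}{O_{\Pp}}
\newcommand{\oP}{o_{\Pp}}
\newcommand{\toP}{\xrightarrow{\Pp}}
\newcommand{\toD}{\xrightarrow{\mathcal D}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\title{\bfseries A Gaussian coupling proof for two-sample spectral tests\\ in elliptical factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Wen and Feng recently proved that an orthogonalized Tyler update gives valid two-sample tests for principal eigenvalues and eigendirections in high-dimensional elliptical factor models. We give a short, self-contained proof of this result, including the estimator expansion and the one-sample limits on which it rests. Attaching an independent chi-distributed radius to each observed direction couples the whole eigenvector error to an exactly Gaussian vector. The centering and the reference law of the eigendirection test can then be read from one covariance matrix. No multivariate central limit theorem, $U$-statistic calculation or subsequence argument is needed. All the original rates are retained, and the sample sizes need not be comparable when each population has at least two factors.
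\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A principal component can differ between two populations in strength, in direction, or in both. \citet{Fan} developed tests that separate these possibilities in large factor models, assuming independent component scores with bounded fourth moments. \citet{XWF}, henceforth XWF, obtained corresponding tests for elliptical populations with arbitrarily heavy upper tails. Their estimator takes one step of the iteration of \citet{Tyler} from pilot estimates. It is protected against pilot error by orthogonalization and cross-fitting in the sense of \citet{DML}.

The main result of XWF is the asymptotic validity of the two tests, their Theorems 4 and 5. It rests on an expansion of the estimator, their Theorem 1, and on one-sample limits, their Theorems 2 and 3. To our knowledge, theirs is the only existing proof. Its longest part concerns eigendirections, whose leading error is a non-Gaussian vector of growing dimension with dependent coordinates. XWF split this vector into spiked and nonspiked parts in each group. They prove concentration of the nonspiked norms by a $U$-statistic variance calculation, bound three cross products, and apply a multivariate central limit theorem to the spiked parts. They then pass to subsequences, because the angles between the two factor spaces need not converge, and compare the fitted and population Gram matrices after aligning signs.

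Two older ideas allow these steps to be avoided. The first is to compare a robust scatter estimator with the sample covariance of Gaussian vectors that have the same directions as the data. This is the Gaussian-core representation of \citet{DP}, applied to eigenvectors in fixed dimension by \citet{DBP}; see \citet{ZCS} for a related high-dimensional comparison. The second is the classical fact that, given one column of a standard Gaussian matrix, its inner products with the other columns are independent normal variables. The underlying independence is also used by \citet{KL} in their study of spectral projectors. For Gaussian data, calibration by comparing Gaussian quadratic forms appears in \citet{NSU}.

\subsection{Our contributions}

We prove Theorems 1--5 of XWF, keeping their numbering.

\begin{enumerate}
\item[(i)] \textbf{A Gaussian representation.}
Proposition~\ref{prop:gauss} shows that the scaled eigenvector error is within $\oP(1)$ of a Gaussian vector in the Euclidean norm of $\R^d$, whatever the relative growth of $n$ and $d$. Its proof consists of one second-moment bound and one conditioning. A difference of independent Gaussian vectors is Gaussian, so the two-sample problem reduces to adding two covariance matrices. This replaces every step of the eigendirection argument listed above. The only central limit theorem that remains is the scalar one, for eigenvalues.

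\item[(ii)] \textbf{A shorter derivation of the expansion.}
The mechanism of Theorem~\ref{thm:expansion} is that of XWF: symmetry removes the location error and the correction cancels the precision error. We control the Tyler summands with a single envelope and apply their trace-removing map immediately. Neither the normalizing trace nor the intermediate normalized estimator then needs an expansion of its own.
\end{enumerate}

Like XWF, we use first-order eigenpair perturbation and a small-interval bound for Gaussian quadratic forms. Both are proved below. Beyond elementary inequalities, we quote only Weyl's inequality, the Gaussian fourth-moment formula and Lyapunov's theorem.

\subsection{Organization and notation}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:one} and~\ref{sec:two} state the one-sample and two-sample results, and Section~\ref{sec:end} concludes. All proofs are in Appendix~\ref{app}.

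We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\op}$, $\|\cdot\|_{\F}$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Recall that
\[
\max(\|A\|_{\F},|\tr A|)\le\|A\|_*,\qquad
\|ab^\top\|_*=\|a\|\|b\|,\qquad
\|APA'\|_*\le\|A\|_{\F}\|P\|_{\op}\|A'\|_{\F}.
\]
Orders of vectors and matrices refer to the Euclidean and Frobenius norms unless stated otherwise. Limits are taken as the dimension and the sample sizes tend to infinity, and positive constants $c,C$ depend on none of these.

\section{Model and Testing Problems}\label{sec:model}

\subsection{Elliptical factor model}

The observations $x_1,\dots,x_n\in\R^d$ are i.i.d.\ with
\begin{equation}\label{eq:model}
x_i=\mu+\xi_i\Sigma^{1/2}s_i,\qquad \tr\Sigma=d,
\end{equation}
where $s_i$ is uniform on the unit sphere and independent of $\xi_i>0$.

\begin{assumption}[Factor structure]\label{ass:factor}
Model \eqref{eq:model} holds with $\Sigma=BB^\top+\Sigma_\varepsilon$, where $B\in\R^{d\times m}$ has uniformly bounded rows and $m\ge1$ is fixed. The matrix $B^\top B/d$ converges to a matrix with eigenvalues $\kappa_1>\dots>\kappa_m>0$. The spectrum of $\Sigma_\varepsilon$ lies in a fixed interval $[c_\varepsilon,C_\varepsilon]\subset(0,\infty)$.
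\end{assumption}

Let $\lambda_1\ge\dots\ge\lambda_d$ and $u_1,\dots,u_d$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. Put
\[
\Omega=\Sigma^{-1},\qquad V=\Sigma/d,\qquad v_k=\lambda_k/d,\qquad \gamma=1+2/d .
\]
Assumption~\ref{ass:factor} and Weyl's inequality give
\begin{equation}\label{eq:spectrum}
\tr V=1,\qquad \lambda_d\ge c_\varepsilon,\qquad v_k\to\kappa_k\quad(k\le m),\qquad v_{m+1}\to0 .
\end{equation}
These are the only properties of $\Sigma$ that we use.

\subsection{Two-sample hypotheses}

Consider two independent samples of sizes $n_1,n_2$ and common dimension $d$. A superscript $(r)$ indicates the group. Each group has its own location, shape, radial law and factor rank $m_r$. For a fixed $j\le\min(m_1,m_2)$, the null hypotheses are
\[
\mathbb H_{0,\lambda,j}:\ \lambda_j^{(1)}=\lambda_j^{(2)},
\qquad\qquad
\mathbb H_{0,u,j}:\ u_j^{(1)}=\pm u_j^{(2)} .
\]

\section{Shape Estimation and Spectral Asymptotics}\label{sec:one}

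\subsection{The orthogonalized Tyler update}

We recall the estimator of XWF. Independently of the data, split the indices into a fixed number $K\ge2$ of folds $I_\ell$ with $|I_\ell|\asymp n$. Let $\widehat\mu_{-\ell}$ and $\widehat P_{-\ell}\succ0$ be location and precision pilots computed without fold $\ell$. With the convention $0/0=0$, set
\[
\widehat\Sigma_{\rm cf}=\frac dn\sum_{\ell=1}^K\sum_{i\in I_\ell}
\frac{(x_i-\widehat\mu_{-\ell})(x_i-\widehat\mu_{-\ell})^\top}
{(x_i-\widehat\mu_{-\ell})^\top\widehat P_{-\ell}(x_i-\widehat\mu_{-\ell})},
\qquad
\bar P=\sum_{\ell=1}^K\frac{|I_\ell|}{n}\widehat P_{-\ell}.
\]
Let $\tau=d^{-1}\tr\widehat\Sigma_{\rm cf}$, $\widetilde\Sigma=\widehat\Sigma_{\rm cf}/\tau$ and $\widetilde\Omega=\tau\bar P$. The estimator is
\begin{equation}\label{eq:estimator}
\widehat\Sigma=\widetilde\Sigma+\frac2d\Big\{\widetilde\Sigma\widetilde\Omega\widetilde\Sigma
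-\frac1d\tr(\widetilde\Sigma^2\widetilde\Omega)\,\widetilde\Sigma\Big\}.
\end{equation}
Its eigenvalues are $\widehat\lambda_1\ge\dots\ge\widehat\lambda_d$, and its unit eigenvectors $\widehat u_k$ are signed so that $u_k^\top\widehat u_k\ge0$. We write $\widehat V=\widehat\Sigma/d$ and $\widehat v_k=\widehat\lambda_k/d$.

\subsection{Expansion and Gaussian representation}

The remaining two assumptions are also those of XWF. Let $\zeta_1=\E\|x_1-\mu\|^{-1}$.

\begin{assumption}[Inverse-radial moments]\label{ass:radial}
For some constants $c_\xi\in(0,1)$ and $K_\xi$, every integer $1\le p\le c_\xi d$ satisfies $(\E\xi_1^{-p})^{1/p}\le K_\xi\sqrt p\,\E\xi_1^{-1}<\infty$.
\end{assumption}

\begin{assumption}[Pilot accuracy]\label{ass:pilot}
There are deterministic $c_d>0$ and $a_n=o(n^{-1/4})$ such that
$\zeta_1\|\widehat\mu_{-\ell}-\mu\|+\|c_d\widehat P_{-\ell}-\Omega\|_{\op}=\OP(a_n)$ for every $\ell\le K$.
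\end{assumption}

Put $\epsilon_n=a_n+n^{-1/2}$ and $\rho_n=\epsilon_n^2=o(n^{-1/2})$. For $j\le m$, define
\[
\Psi_i=d\,\Sigma^{1/2}s_is_i^\top\Sigma^{1/2}-(s_i^\top\Sigma s_i)\Sigma,
\qquad
G_j=\sum_{k\ne j}\frac{u_ku_k^\top}{\lambda_j-\lambda_k},
\]
and the variances
\begin{equation}\label{eq:variances}
\sigma_{\lambda,j}^2=2\gamma\Big(1-2v_j+\sum_{k=1}^dv_k^2\Big),
\qquad
\sigma_{u,jk}^2=\frac{\gamma v_jv_k}{(v_j-v_k)^2}\quad(k\ne j).
\end{equation}

\begin{theorem}[Expansion of the estimator]\label{thm:expansion}
Under Assumptions~\ref{ass:factor}--\ref{ass:pilot},
\[
\widehat\Sigma-\Sigma=\frac\gamma n\sum_{i=1}^n\Psi_i+R_n,
\qquad d^{-1}\|R_n\|_{\F}=\OP(\rho_n).
\]
In particular, $d^{-1}\|\widehat\Sigma-\Sigma\|_{\F}=\OP(\epsilon_n)$, and
$\lambda_j^{-1}|u_j^\top R_nu_j|+\|G_jR_nu_j\|=\OP(\rho_n)$ for $j\le m$.
\end{theorem}

The leading term does not involve the observed radii. Giving each direction $s_i$ the radius of a standard Gaussian vector changes it very little, because that radius concentrates as $d$ grows. This leads to the result from which all the limit laws follow.

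\begin{proposition}[Gaussian representation]\label{prop:gauss}
Under Assumptions~\ref{ass:factor}--\ref{ass:pilot}, an extension of the probability space carries i.i.d.\ vectors $y_i\sim N(0,V)$ such that
\begin{equation}\label{eq:wishart}
\sqrt n(\widehat V-V)=\sqrt{\frac\gamma n}\sum_{i=1}^n\big(y_iy_i^\top-\|y_i\|^2V\big)+\oP(1).
\end{equation}
For each $j\le m$, it also carries i.i.d.\ standard normal variables $(Z_k)_{k\ne j}$ such that
\begin{equation}\label{eq:coupling}
\Big\|\sqrt n(\widehat u_j-u_j)-\sum_{k\ne j}\sigma_{u,jk}Z_ku_k\Big\|\toP0 .
\end{equation}
\end{proposition}

\subsection{Limiting distributions}

\begin{theorem}[One-sample eigenvalues]\label{thm:value}
Under Assumptions~\ref{ass:factor}--\ref{ass:pilot}, for $j\le m$,
\[
\frac{\widehat\lambda_j-\lambda_j}{\lambda_j}
=\frac\gamma n\sum_{i=1}^n\big\{d(u_j^\top s_i)^2-s_i^\top\Sigma s_i\big\}+\OP(\rho_n),
\qquad
\frac{\sqrt n(\widehat\lambda_j-\lambda_j)}{\lambda_j\sigma_{\lambda,j}}\toD N(0,1).
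\]
\end{theorem}

\begin{theorem}[One-sample eigendirections]\label{thm:vector}
Under Assumptions~\ref{ass:factor}--\ref{ass:pilot}, for $j\le m$,
\[
\widehat u_j-u_j=\frac\gamma n\sum_{i=1}^nG_j\Psi_iu_j+\OP(\rho_n).
\]
With $b_{u,j}=\sum_{k>m}\sigma_{u,jk}^2$ and i.i.d.\ standard normal $Z_k$,
\[
n\{1-(u_j^\top\widehat u_j)^2\}-b_{u,j}\toD
\sum_{k\le m,\,k\ne j}\frac{\kappa_j\kappa_k}{(\kappa_j-\kappa_k)^2}Z_k^2,
\]
where an empty sum is zero.
\end{theorem}

\section{Two-Sample Tests}\label{sec:two}

In each group, define $\widehat\sigma_{\lambda,j}^2$ and $\widehat\sigma_{u,jk}^2$ by substituting $\widehat v_1,\dots,\widehat v_d$ in \eqref{eq:variances}. The quantities below are well defined with probability tending to one and may be assigned arbitrarily otherwise.

\subsection{Testing principal eigenvalues}\label{sec:twovalue}

The eigenvalue statistic of XWF is
\[
Z_{\lambda,j}=\frac{\log\widehat\lambda_j^{(1)}-\log\widehat\lambda_j^{(2)}}
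{\{(\widehat\sigma_{\lambda,j}^{(1)})^2/n_1+(\widehat\sigma_{\lambda,j}^{(2)})^2/n_2\}^{1/2}} .
\]

\begin{theorem}[Two-sample eigenvalue test]\label{thm:twovalue}
If both groups satisfy Assumptions~\ref{ass:factor}--\ref{ass:pilot}, then
$(\widehat\sigma_{\lambda,j}^{(r)}/\sigma_{\lambda,j}^{(r)})^2\toP1$ for $r=1,2$, and
$Z_{\lambda,j}\toD N(0,1)$ under $\mathbb H_{0,\lambda,j}$.
\end{theorem}

\subsection{Testing principal eigendirections}\label{sec:twovector}

Let $n_{12}=(n_1^{-1}+n_2^{-1})^{-1}$ and $w_r=n_{12}/n_r$, so that $w_1+w_2=1$. The eigendirection statistic is
\[
T_{u,j}=n_{12}\big\{1-\langle\widehat u_j^{(1)},\widehat u_j^{(2)}\rangle^2\big\}
-\sum_{r=1}^2w_r\widehat b_{u,j}^{(r)},
\qquad
\widehat b_{u,j}^{(r)}=\frac{\gamma}{\widehat v_j^{(r)}}\Big(1-\sum_{k\le m_r}\widehat v_k^{(r)}\Big).
\]
To describe its reference law, let $\mathcal J=\{(r,k):r=1,2,\ k\le m_r,\ k\ne j\}$. Let $\widehat U$ have columns $(-1)^{r-1}\widehat u_k^{(r)}$, and let $\widehat C$ be diagonal with entries $w_r(\widehat\sigma_{u,jk}^{(r)})^2$, both indexed by $\mathcal J$. For a standard normal vector $h\in\R^{\mathcal J}$ independent of the data, set
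\[
\widehat F_{u,j}(x)=\Pp\big(h^\top\widehat C^{1/2}\widehat U^\top\widehat U\widehat C^{1/2}h\le x\mid\text{data}\big).
\]
This is the fitted law of XWF, who denote the Gram matrix $\widehat U^\top\widehat U$ by $\widehat{\mathbf A}_j$.

\begin{theorem}[Two-sample eigendirection test]\label{thm:twovector}
Suppose that both groups satisfy Assumptions~\ref{ass:factor}--\ref{ass:pilot} and that
\begin{equation}\label{eq:nondegenerate}
\liminf\,\{(m_1-1)w_1+(m_2-1)w_2\}>0 .
\end{equation}
Then, under $\mathbb H_{0,u,j}$,
\[
\sup_{x\in\R}\big|\Pp(T_{u,j}\le x)-\widehat F_{u,j}(x)\big|\toP0,
\]
and the $p$-value $1-\widehat F_{u,j}(T_{u,j})$ converges in distribution to the uniform law on $(0,1)$.
\end{theorem}

XWF assume that $m_1+m_2\ge3$ and that each $w_r$ has a limit in $(0,1)$, which implies \eqref{eq:nondegenerate}. If $m_1,m_2\ge2$, then \eqref{eq:nondegenerate} holds for all sample sizes. If $m_1=m_2=1$, the proof gives $T_{u,1}\toP0$ under the null, as in XWF.

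\section{Concluding Remarks}\label{sec:end}

At the root-$n$ scale, the orthogonalized Tyler update behaves like a trace-normalized Gaussian sample covariance matrix. This explains the form of the eigendirection test. The small eigenvalues of a Gaussian covariance contribute their sum to a squared norm, which gives the centering, while a part of bounded rank gives the reference law.

Since only \eqref{eq:spectrum} is used, the results persist for unbounded loadings and for nonspiked eigenvalues of size $o(d)$. Assumption~\ref{ass:pilot} is a hypothesis of all five theorems, here as in XWF. Its verification for particular pilots is a separate question, treated in their Section 3.4.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:one}}

Let $\chi_1,\dots,\chi_n$ be independent of each other and of everything else, with $d\chi_i$ chi-square on $d$ degrees of freedom. Then $\E\chi_i=1$ and $\E\chi_i^2=\gamma$. Set
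\[
z_i=\Sigma^{1/2}s_i,\qquad y_i=\sqrt{\chi_i}\,z_i,\qquad g_{ik}=\sqrt{d\chi_i}\,u_k^\top s_i .
\]
By the polar decomposition of a Gaussian vector, the $g_{ik}$ are i.i.d.\ standard normal, and
$y_i=\sum_k\sqrt{v_k}\,g_{ik}u_k\sim N(0,V)$. Define
\[
L(A)=A-\tr(A)V,\qquad \psi_i=L(z_iz_i^\top)=\Psi_i/d .
\]
The map $L$ is linear and $L(V)=0$. Since $\|V\|_{\F}\le1$, we have $\|L(A)\|_{\F}\le2\|A\|_*$. The following two lemmas are proved in Section~\ref{app:lemmas}.

\begin{lemma}[Moments]\label{lem:moments}
We have $\E z_iz_i^\top=V$ and $\E\|z_i\|^8\le\E\|y_i\|^8\le105$. In particular, $\E\psi_i=0$ and $\E\|\psi_i\|_{\F}^2\le C$. For every deterministic symmetric $A$,
\begin{equation}\label{eq:wick}
\gamma\,\E\{(z_i^\top Az_i)\psi_i\}=2L(VAV).
\end{equation}
\end{lemma}

\begin{lemma}[Perturbation]\label{lem:perturb}
Let $E=\widehat V-V$. For $j\le m$ and all large $d$,
\[
|\widehat v_j-v_j-u_j^\top Eu_j|+\|\widehat u_j-u_j-dG_jEu_j\|\le C\|E\|_{\op}^2 .
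\]
\end{lemma}

Random sums are bounded by Chebyshev's inequality and the identity
\begin{equation}\label{eq:pyth}
\E\Big\|\sum_iX_i\Big\|_{\F}^2=\sum_i\E\|X_i\|_{\F}^2
\qquad\text{for independent centered }X_i .
\end{equation}
For example, $n^{-1}\sum_i\psi_i=\OP(n^{-1/2})$.

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Multiplying all precision pilots by $c_d$ changes neither $\widetilde\Sigma$ nor $\widetilde\Omega$, so assume $c_d=1$. Write $W=\widehat\Sigma_{\rm cf}/d$, $\Delta_\ell=\widehat P_{-\ell}-\Omega$ and $\Delta=\bar P-\Omega$. We show that
\begin{align}
\gamma L(W)&=\frac\gamma n\sum_i\psi_i-2L(V\Delta V)+\OP(\rho_n),\label{eq:update}\\
\widehat V-V&=\gamma L(W)+2L(V\Delta V)+\OP(\rho_n).\label{eq:correction}
\end{align}
Together these give the expansion. The other assertions follow because $n^{-1}\sum_i\psi_i=\OP(n^{-1/2})$ and, by \eqref{eq:spectrum}, $\lambda_j^{-1}+\|G_j\|_{\op}=O(1/d)$.

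\emph{The update.} For $i\in I_\ell$, put
\[
t_i=\frac{\widehat\mu_{-\ell}-\mu}{\xi_i},\qquad
H_i=1+\|z_i\|+\frac1{\zeta_1\xi_i},\qquad
\beta_\ell=\zeta_1\|\widehat\mu_{-\ell}-\mu\|+\|\Delta_\ell\|_{\op}=\OP(a_n),
\]
so that $\|t_i\|\le\beta_\ell H_i$. Since $\E\|z_i\|^2=1$, Jensen's inequality gives
$\zeta_1=\E\xi_i^{-1}\,\E\|z_i\|^{-1}\ge\E\xi_i^{-1}$. Lemma~\ref{lem:moments} and Assumption~\ref{ass:radial} with $p=8$ therefore give $\E H_i^8\le C$. Hence $\max_iH_i^2\le(\sum_iH_i^8)^{1/4}=\OP(n^{1/4})$, and
\begin{equation}\label{eq:small}
\max_\ell\max_{i\in I_\ell}\beta_\ell H_i^2\toP0 .
\end{equation}
Now $W$ is the average of the matrices $(z_i-t_i)(z_i-t_i)^\top/q_i$, where
$q_i=(z_i-t_i)^\top(\Omega+\Delta_\ell)(z_i-t_i)$. Let $e_i=z_i^\top\Delta_\ell z_i-2z_i^\top\Omega t_i$. Because $z_i^\top\Omega z_i=1$ and $\|\Omega\|_{\op}\le C$, \eqref{eq:small} shows that, with probability tending to one, for all $i$,
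\[
|e_i|\le C\beta_\ell H_i^2,\qquad
|q_i-1-e_i|\le C\beta_\ell^2H_i^2,\qquad
|q_i^{-1}-1+e_i|\le C\beta_\ell^2H_i^4 .
\]
On this event, multiplying out shows that the $i$th matrix is within $C\beta_\ell^2H_i^6$ of $z_iz_i^\top-A_i$ in nuclear norm, where
\[
A_i=e_iz_iz_i^\top+z_it_i^\top+t_iz_i^\top .
\]
Consequently,
\begin{equation}\label{eq:W}
\Big\|W-\frac1n\sum_i(z_iz_i^\top-A_i)\Big\|_*=\OP(a_n^2).
\end{equation}
The bound $\|A_i\|_*\le C\beta_\ell H_i^4$ holds on the whole sample space. Taking traces in \eqref{eq:W} thus gives $\tau=n^{-1}\sum_i\|z_i\|^2+\OP(a_n)=1+\OP(\epsilon_n)$.

Fix $\ell$ and condition on the partition and the training data for fold $\ell$. The matrices $L(A_i)$, $i\in I_\ell$, are then i.i.d.\ with second moment at most $C\beta_\ell^2$. Every term of $A_i$ containing $t_i$ is odd in $z_i$, and $z_i$ is symmetric and independent of $t_i$. These terms have mean zero, so by \eqref{eq:wick} the conditional mean of $\gamma L(A_i)$ is $2L(V\Delta_\ell V)$. Applying \eqref{eq:pyth} within each fold and adding the $K$ bounds yields
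\[
\frac\gamma n\sum_iL(A_i)=2L(V\Delta V)+\OP(a_nn^{-1/2}).
\]
With \eqref{eq:W}, this proves \eqref{eq:update}.

\emph{The correction.} Put $D=W/\tau-V=L(W)/\tau$. Then $\tr D=0$, and $D=\OP(\epsilon_n)$ by \eqref{eq:update} and $\|V\Delta V\|_*\le\|\Delta\|_{\op}$. With $M=(V+D)\bar P(V+D)$, definition \eqref{eq:estimator} reads
\[
\widehat V-V=D+2\tau\{L(M)-\tr(M)D\}.
\]
Since $V\Omega=I_d/d$,
\[
M=d^{-1}(V+2D)+V\Delta V+\{D\bar PD+V\Delta D+D\Delta V\},
\]
and the term in braces is $\OP(\rho_n)$ in nuclear norm. Thus
$L(M)=2D/d+L(V\Delta V)+\OP(\rho_n)$ and $\tr M=1/d+\OP(\epsilon_n)$, which give
\[
\widehat V-V=(\tau^{-1}+2/d)L(W)+2\tau L(V\Delta V)+\OP(\rho_n).
\]
Replacing $\tau$ by one costs $\OP(\epsilon_n^2)$ and proves \eqref{eq:correction}.
\end{proof}

We record the behavior of the weights in \eqref{eq:variances}. By \eqref{eq:spectrum}, $\sigma_{u,jk}^2\to\kappa_j\kappa_k/(\kappa_j-\kappa_k)^2>0$ for $k\le m$, $k\ne j$, while $\sigma_{u,jk}^2=\{1+o(1)\}v_k/\kappa_j$ uniformly in $k>m$. Since $\sum_kv_k=1$,
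\begin{equation}\label{eq:weights}
b_{u,j}\to\frac{1-\sum_{k\le m}\kappa_k}{\kappa_j},\qquad
\sum_{k\ne j}\sigma_{u,jk}^2=O(1),\qquad
\sum_{k>m}\sigma_{u,jk}^4=O(v_{m+1})\to0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The matrices $\sqrt\gamma L(y_iy_i^\top)-\gamma\psi_i=(\sqrt\gamma\chi_i-\gamma)\psi_i$ are independent and centered. Their second moment is $2(\gamma^2-\gamma^{3/2})\E\|\psi_i\|_{\F}^2=O(1/d)$. Hence \eqref{eq:pyth} and Theorem~\ref{thm:expansion} give \eqref{eq:wishart}.

Insert \eqref{eq:wishart} in Lemma~\ref{lem:perturb}, noting that $\sqrt n\|E\|_{\op}^2=\oP(1)$ and $G_jVu_j=0$. We obtain
\[
\sqrt n(\widehat u_j-u_j)=\sum_{k\ne j}\frac{\sqrt{\gamma v_jv_k}}{v_j-v_k}
\Big(\frac1{\sqrt n}\sum_ig_{ij}g_{ik}\Big)u_k+\oP(1).
\]
Given $(g_{ij})_{i\le n}$, the variables
\[
Z_k=\operatorname{sign}(v_j-v_k)\,\frac{\sum_ig_{ij}g_{ik}}{(\sum_ig_{ij}^2)^{1/2}},\qquad k\ne j,
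\]
are projections of independent standard Gaussian vectors on fixed unit vectors. They are therefore i.i.d.\ standard normal, both conditionally and unconditionally. The leading term above equals
\[
\Big(\frac1n\sum_ig_{ij}^2\Big)^{1/2}\sum_{k\ne j}\sigma_{u,jk}Z_ku_k .
\]
The scalar factor tends to one in probability, and the vector is $\OP(1)$ by \eqref{eq:weights}. This proves \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Theorem~\ref{thm:expansion} and Lemma~\ref{lem:perturb} give the expansion. Using \eqref{eq:wishart} in the same lemma gives
\begin{equation}\label{eq:value}
\frac{\widehat\lambda_j-\lambda_j}{\lambda_j}=\frac1n\sum_iX_i+\oP(n^{-1/2}),
\qquad X_i=\sqrt\gamma\,(g_{ij}^2-\|y_i\|^2).
\end{equation}
As $\|y_i\|^2=\sum_kv_kg_{ik}^2$, the $X_i$ are centered with variance
$2\gamma\{(1-v_j)^2+\sum_{k\ne j}v_k^2\}=\sigma_{\lambda,j}^2$. This is bounded away from zero, because $1-v_j\ge(d-1)c_\varepsilon/d$. Lemma~\ref{lem:moments} gives $\E X_i^4\le C$, so Lyapunov's theorem applies.
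\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
The expansion again follows from Theorem~\ref{thm:expansion} and Lemma~\ref{lem:perturb}. Unit vectors $a,b$ satisfy
\begin{equation}\label{eq:sine}
1-\langle a,b\rangle^2=\|a-b\|^2-\tfrac14\|a-b\|^4 .
\end{equation}
Thus \eqref{eq:coupling} gives $n\{1-(u_j^\top\widehat u_j)^2\}=\sum_{k\ne j}\sigma_{u,jk}^2Z_k^2+\oP(1)$. The sum over $k>m$ has mean $b_{u,j}$, and its variance tends to zero by \eqref{eq:weights}. The remaining weights converge to the stated limits.
\end{proof}

\subsection{Proof for Section~\ref{sec:twovalue}}

From now on, take the auxiliary variables $\chi_i^{(r)}$ independently in the two groups. The Gaussian arrays $(g_{ik}^{(1)})$ and $(g_{ik}^{(2)})$ are then independent.

\begin{proof}[Proof of Theorem~\ref{thm:twovalue}]
In each group, $\widehat\sigma_{\lambda,j}^2=2\gamma(1-2\widehat v_j+\|\widehat V\|_{\F}^2)$. Ratio consistency follows from $\|\widehat V-V\|_{\F}\toP0$ and $\sigma_{\lambda,j}^2\ge c$.

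By \eqref{eq:value}, $\log(\widehat\lambda_j/\lambda_j)=n^{-1}\sum_iX_i+\oP(n^{-1/2})$. Under the null, the numerator of $Z_{\lambda,j}$ is therefore
\[
\frac1{n_1}\sum_iX_i^{(1)}-\frac1{n_2}\sum_iX_i^{(2)}+\oP(n_{12}^{-1/2}).
\]
The $n_1+n_2$ summands are independent and centered. Their variances add to $\sum_r(\sigma_{\lambda,j}^{(r)})^2/n_r\asymp n_{12}^{-1}$, and their fourth moments add to $O(n_{12}^{-3})$. Lyapunov's theorem and ratio consistency complete the proof.
\end{proof}

\subsection{Proof for Section~\ref{sec:twovector}}

The next lemma converts closeness in probability into closeness of distribution functions. It is a standard smoothing bound, also used by XWF in their Lemma A.5, and is proved in Section~\ref{app:lemmas}.

\begin{lemma}[Small intervals]\label{lem:interval}
Let $g\sim N(0,I_d)$, let $\Gamma\succeq0$ be deterministic with $\|\Gamma\|_{\op}\ge c>0$, and let $F$ be the distribution function of $Q=g^\top\Gamma g$. For every $\eta>0$ we have $\sup_x\{F(x+\eta)-F(x)\}\le\sqrt{\eta/c}$. Consequently, every random variable $X$ on the same space satisfies
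\[
\sup_x|\Pp(X\le x)-F(x)|\le\sqrt{\eta/c}+\Pp(|X-Q|>\eta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:twovector}]
Choose $u_j^{(1)}=u_j^{(2)}$. Applying \eqref{eq:coupling} in both groups and subtracting gives
\[
\sqrt{n_{12}}\,(\widehat u_j^{(1)}-\widehat u_j^{(2)})=Y+\oP(1),\qquad Y\sim N(0,\Gamma+\Gamma_0),
\]
where
\[
\Gamma=\sum_{(r,k)\in\mathcal J}w_r(\sigma_{u,jk}^{(r)})^2u_k^{(r)}u_k^{(r)\top}
\]
and $\Gamma_0$ is the same sum over the pairs with $k>m_r$. By \eqref{eq:weights}, $Y=\OP(1)$ and $\|\Gamma_0\|_{\F}\to0$. Also, $\widehat b_{u,j}^{(r)}$ converges in probability to the limit of $b_{u,j}^{(r)}$ in \eqref{eq:weights}, so $\sum_rw_r\widehat b_{u,j}^{(r)}=\tr\Gamma_0+\oP(1)$.

Enlarging the probability space if necessary, write $Y=(\Gamma+\Gamma_0)^{1/2}g$ with $g\sim N(0,I_d)$, and let $Q=g^\top\Gamma g$. Then \eqref{eq:sine} gives
\begin{equation}\label{eq:T}
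T_{u,j}=\|Y\|^2-\tr\Gamma_0+\oP(1)
=Q+(g^\top\Gamma_0g-\tr\Gamma_0)+\oP(1)=Q+\oP(1),
\end{equation}
since the term in parentheses is centered with variance $2\|\Gamma_0\|_{\F}^2$. Condition \eqref{eq:nondegenerate} ensures that eventually
$\|\Gamma\|_{\op}\ge\max_{\mathcal J}w_r(\sigma_{u,jk}^{(r)})^2\ge c$. If $F$ is the distribution function of $Q$, Lemma~\ref{lem:interval} now gives $\sup_x|\Pp(T_{u,j}\le x)-F(x)|\to0$.

For the fitted law, $\widehat C^{1/2}\widehat U^\top\widehat U\widehat C^{1/2}$ has the same nonzero eigenvalues as
\[
\widehat\Gamma=\widehat U\widehat C\widehat U^\top
=\sum_{(r,k)\in\mathcal J}w_r(\widehat\sigma_{u,jk}^{(r)})^2\widehat u_k^{(r)}\widehat u_k^{(r)\top}.
\]
Hence $\widehat F_{u,j}$ is the conditional distribution function of $\widetilde g^\top\widehat\Gamma\widetilde g$, where $\widetilde g\sim N(0,I_d)$ is independent of the data. The set $\mathcal J$ is fixed, and the leading eigenpairs are consistent by Theorem~\ref{thm:expansion} and Lemma~\ref{lem:perturb}. Therefore $\|\widehat\Gamma-\Gamma\|_*\toP0$. For symmetric $A$, diagonalization gives $\E|\widetilde g^\top A\widetilde g|\le\|A\|_*$. Lemma~\ref{lem:interval} and Markov's inequality, applied given the data, yield
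\[
\sup_x|\widehat F_{u,j}(x)-F(x)|\le\sqrt{\eta/c}+\eta^{-1}\|\widehat\Gamma-\Gamma\|_*
\qquad\text{for every }\eta>0 .
\]
The left side thus tends to zero in probability, which proves the first assertion. Finally, \eqref{eq:T} and the continuity bound in Lemma~\ref{lem:interval} give $\widehat F_{u,j}(T_{u,j})=F(Q)+\oP(1)$, and $F(Q)$ is uniform on $(0,1)$.
\end{proof}

\subsection{Proofs of auxiliary lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Drop the index $i$. Since $y=\sqrt\chi\,z$ with $\chi$ independent of $z$, we have $\E zz^\top=\E yy^\top=V$ and $\E\|y\|^8=\E\chi^4\,\E\|z\|^8\ge\E\|z\|^8$. Convexity gives
$\E\|y\|^8=\E(\sum_kv_kg_k^2)^4\le\E g_1^8=105$. By the Gaussian fourth-moment formula,
\[
\gamma\,\E\{(z^\top Az)zz^\top\}=\E\{(y^\top Ay)yy^\top\}=2VAV+\tr(VA)V .
\]
Applying $L$ proves \eqref{eq:wick}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
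Write $u=u_j$, $\widehat u=\widehat u_j$, $\delta=\widehat v_j-v_j$, $G=dG_j$ and $e=\|E\|_{\op}$. Then $|\delta|\le e$ by Weyl's inequality, and $\|G\|_{\op}\le C$ by \eqref{eq:spectrum}. The eigenvalue equation is $(v_jI_d-V)\widehat u=(E-\delta I_d)\widehat u$. Multiplying it by $u^\top$ and by $G$ gives
\[
0=u^\top(E-\delta I_d)\widehat u,\qquad
\widehat u-(u^\top\widehat u)u=G(E-\delta I_d)\widehat u .
\]
The second identity implies $0\le1-u^\top\widehat u\le1-(u^\top\widehat u)^2\le Ce^2$, and hence $\|\widehat u-u\|\le Ce$. We may therefore replace $\widehat u$ by $u$ on both right sides, and $u^\top\widehat u$ by one on the left, at a cost of $Ce^2$. Since $Gu=0$, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
Diagonalize $\Gamma$ to write $Q=\lambda Z^2+Q'$, where $\lambda\ge c$ and $Z\sim N(0,1)$ is independent of $Q'$. Given $Q'$, the values of $Z$ for which $x<Q\le x+\eta$ form a set of Lebesgue measure at most $2\sqrt{\eta/\lambda}$. The standard normal density is below $1/2$, which proves the first bound. For the second, note that $\Pp(X\le x)$ lies between $F(x-\eta)-\Pp(|X-Q|>\eta)$ and $F(x+\eta)+\Pp(|X-Q|>\eta)$.
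\end{proof}

\end{document}
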